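# The Minimum Download Latency of Secure Coded Computing with Hidden Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Master secret-shares a matrix $A$ among $n$ workers and runs an iterative algorithm that needs the products $A\mathbf x_1,A\mathbf x_2,\dots$ one after another. Any $z<n/2$ colluding workers must learn nothing about $A$ or about the iterates. Bitar, Parag and El Rouayheb analyzed Staircase codes when only $A$ is hidden, handled hidden iterates one iteration at a time, and left the minimum latency open.

We determine the minimum mean waiting time per iteration when both are hidden. In our model, delay is proportional to answer length, worker storage is unrestricted, queries do not depend on the stored data, and the Master's memory is small compared with $A$. Service times are bounded below, have finite means and a known law, are redrawn independently in each iteration, and are observed at its start.

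The optimum is attained by coding across iterations. Hiding the data costs the $z$ fastest workers of every iteration, whereas hiding the iterates adds only a constraint on averages. Under the shifted exponential model with rate $\lambda$ and shift $c$, hiding the iterates costs nothing exactly when $\lambda c$ is at most a threshold. For fixed $z$ this threshold tends to about $0.61$ as $n$ grows. We also find the exact region of download schedules, known in advance, for every memory size. Finally, for statistically identical workers holding minimum-size shares, any $k\le n-z$ of which determine $A$, we give a scheme within a factor $\frac{k}{k-z}\cdot\frac{n-k}{n-k-z+1}$ of optimal.

## I. Introduction

In secure coded computing [1], a Master owns a confidential matrix $A$ and asks untrusted workers to multiply it by vectors. The workers hold secret shares of $A$, and some of them are slow. Encoding $A$ costs more than one multiplication, so the approach is meant for iterative algorithms that use the same shares many times.

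In such algorithms the iterates are computed from the data, and they must be hidden too. Appendix B of [1] does this by splitting the workers into two groups, which multiply $A$ by $\mathbf x+\mathbf u$ and by a random mask $\mathbf u$. Each iteration is treated separately. This doubles the work, and it protects $\mathbf x$ only from coalitions that lie inside one group.

Separate treatment looks unavoidable, since $\mathbf x_{t+1}$ does not exist until $A\mathbf x_t$ has been decoded. The next two examples show that it can be avoided.

**Example 1 (One iteration at a time).** Let $n=4$ and $z=1$, and work over $\mathbb F_5$. Worker $i$ stores $A+iR$, where $R$ is a random matrix. If $\mathbf x$ is public, any two answers $(A+iR)\mathbf x$ give $A\mathbf x$. To hide $\mathbf x$, the Master can send $\mathbf x+i\mathbf u$ to worker $i$. The answers then lie on a quadratic polynomial, and the Master has to wait for a third worker.

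**Example 2 (Coding across iterations).** Suppose that only workers 1 and 2 respond in odd iterations, and only workers 3 and 4 in even ones. Split the data and the iterates at random as
$$A=A^1+A^2+A^3+A^4,\qquad \mathbf x_t=\mathbf y_t+\mathbf u_t^1+\mathbf u_t^2+\mathbf u_t^3+\mathbf u_t^4 .$$
Worker $i$ receives every piece that does not carry the superscript $i$. The masks $\mathbf u_t^j$ are sent in advance. In the expansion of $A\mathbf x_t$, the only products that neither worker 1 nor worker 2 can compute are those in $\xi_t^{12}=A^1\mathbf u_t^2+A^2\mathbf u_t^1$. Define $\xi_t^{34}$ in the same way.

Before an odd iteration, suppose the Master holds $W=\xi_t^{12}+g$, where every product in $g$ is known to worker 1 or worker 2. Write $A\mathbf x_t-W=P_1+P_2$, where $P_2$ collects the products known to worker 2. The two workers return
$$Y_1=P_1+\xi_{t+1}^{34},\qquad Y_2=P_2-\xi_{t+1}^{34}.$$
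The Master outputs $W+Y_1+Y_2=A\mathbf x_t$ and keeps $Y_1$.

Every product in $P_1$ carries the superscript 2 and at most one other, so it is known to worker 3 or worker 4. Hence $Y_1$ can serve as $W$ in the next iteration, with the roles of the pairs exchanged. After one initial download of $\xi_1^{12}$, two answers per iteration suffice forever, just as for public iterates.

In Example 2, one answer helps to decode the current product and also prepares the next one. We show that this reuse can be arranged for arbitrary speeds, and that it attains the information theoretic limit.

### A. Contributions

The results hold in the model of Section II. As in the code design of [1], download is the measure of delay. The lower bounds apply to nonlinear schemes as well as linear ones.

1. *The minimum mean waiting time.* With unrestricted worker storage, the minimum is the value of an explicit linear program (Theorem 1). The workers may be heterogeneous and dependent. For shifted exponential delays we solve the program and determine when hiding the iterates is free (Corollary 2).

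2. *The exact role of memory.* For download schedules known in advance, we characterize which ones are achievable with each memory size (Theorem 3).

3. *Minimum storage.* For the $(n,k,z)$ systems of [1] with statistically identical workers and $k\le n-z$, we give a scheme based on classical secret sharing and a lower bound. Their ratio tends to 1 when $z$ is small compared with $k$ and $n-k$ (Theorem 4).

### B. Related work

Staircase codes [2] attain the download bound of Huang et al. [3] for every number of responding workers, and [1] studies their latency. The adaptive scheme PRAC [4] also exploits unequal speeds. With a public vector, its completion time is approximately that of the $n-z$ slowest workers working together, which is the quantity $\tau_z$ below. Adaptive multiplication of two private matrices is studied in [5].

A single iteration with both inputs hidden is closely related to $X$-secure $T$-private information retrieval. Jia, Sun and Jafar [6] found its asymptotic capacity, which is $1-2z/n$ in our setting. Coded storage is treated in [7], [8], [9]. Banawan and Ulukus [10] showed that unequal downloads reduce the capacity of a single private retrieval. These works concern one query, or inputs that are all available at once. We are not aware of an earlier characterization for sequential queries under changing speeds.

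Several of our tools are borrowed.

- Preparing input-independent values in advance goes back to Beaver [11], and is used in offline/online retrieval [12].
- We use replicated secret sharing [13]. As in the homomorphic secret sharing of Fosli et al. [14], we fix a linear decoder first and then encode each product of shares separately.
- The decoder is found by the algebraic method of Koetter and Médard [15], in the spirit of the duality between multicast and computing sums [16].
- The minimum-storage scheme spreads the polynomial product technique of [7], [8] over time.
- The lower bounds adapt entropy arguments from private retrieval [6], [17].

### C. Organization

Section II defines the model and Section III states the results. Section IV constructs the codes. Section V proves the lower bounds for unrestricted storage, and Section VI attains them under random delays. Section VII treats minimum storage, and Section VIII concludes. Corollary 2 is proved in the Appendix.

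## II. System Model

Write $[n]=\{1,\dots,n\}$. For $J\subseteq[n]$ and $v\in\mathbb R^n$, let $\bar J=[n]\setminus J$ and $v(J)=\sum_{i\in J}v_i$. The letters $Z,Z'$ denote sets of $z$ workers, and $C$ denotes a set of $2z$ workers. We assume $z\ge1$ and $n>2z$. Entropies are in base $q$.

### A. Computations model

The matrix $A$ is uniform on $\mathbb F_q^{m\times\ell}$. In iteration $t$ the Master is given $\mathbf x_t\in\mathbb F_q^\ell$, and it must output $A\mathbf x_t$ before it is given $\mathbf x_{t+1}$. A scheme must be correct for every sequence of iterates.

As in [1], we have $m\gg\ell$ in mind. Uploads are not charged, and in our schemes their size is independent of $m$.

### B. General scheme

The Master gives a share $S_i$ to worker $i$, and then discards $A$ and the shares. It has private randomness $\Omega$, independent of $(A,S_{[n]})$. Iteration $t$ has three steps.

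1. The Master sends worker $i$ a query $Q_{t,i}$, which is a function of $(\Omega,\mathbf x_1,\dots,\mathbf x_t)$.
2. Worker $i$ returns a function $Y_{t,i}$ of $S_i$ and its queries so far. The answer has $\beta_{t,i}m$ symbols, and we call $\beta_{t,i}$ its *load*.
3. The Master computes $A\mathbf x_t$ and a new memory content $W_t$ from $W_{t-1}$, the current answers, $\Omega$ and $\mathbf x_1,\dots,\mathbf x_t$.

The scheme has *memory* $M$ if $W_0$ is empty and every $W_t$ fits in $Mm$ symbols. With $M=\ell$ the Master could store $A$, so the case of interest is $M\ll\ell$. The model does not let the Master precompute products of $A$ with its own masks.

### C. Workers model

The workers follow the protocol, and any $z$ of them may collude. For every $Z$ we require:

- **(P1)** $S_Z$ is independent of $A$.
- **(P2)** The joint law of all queries sent to $Z$ is the same for every sequence of iterates.

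These conditions protect the whole algorithm. Its iterates are functions of $A$ and of its own randomness. Given $A$ and the iterates, $S_Z$ and the queries to $Z$ are therefore independent and have fixed laws. So the view of $Z$ is independent of $(A,\mathbf x_1,\mathbf x_2,\dots)$.

### D. Delay model

In iteration $t$, worker $i$ needs time $\beta T_{t,i}$ for a load $\beta$. The Master's waiting time is
$$D_t=\max_i\beta_{t,i}T_{t,i}.$$
The vectors $(T_{t,1},\dots,T_{t,n})$ are independent copies of a vector $T=(T_1,\dots,T_n)$, and are independent of everything else. The law of $T$ is known, with $T_i\ge c>0$ and $\mathbb E[T_i]<\infty$. Let $\mu_i=1/T_i$ be the speed of worker $i$, and let $\sigma=\mu([n])$. Write $T_{(1)}\le\dots\le T_{(n)}$ for the order statistics.

The service times of an iteration become public at its start. Since time is proportional to load, as in [1], a probe of load $\eta$ would reveal them at mean cost $\eta\,\mathbb E[T_{(n)}]$, which can be made arbitrarily small.

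The loads are functions of the service times observed so far, and the maps in steps 1–3 may also depend on these times. The shares do not. Correctness and privacy must hold for every realization of the times. The *mean waiting time* of a scheme is
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E[D_t].$$

## III. Our Results

For $0\le j<n$, define
$$\tau_j=\frac1{\min_{|J|=j}\mu(\bar J)}=\Big(\sum_{i>j}\frac1{T_{(i)}}\Big)^{-1}.$$
This is the time in which the $n-j$ slowest workers deliver a total load of 1. Note that $\tau_j\le T_{(n)}$.

There are two benchmarks as $\ell\to\infty$. If the iterates are public, the minimum mean waiting time is $\mathbb E[\tau_z]$. If they are hidden and $M=0$, it is $\mathbb E[\tau_{2z}]$. Both are verified at the end of Section V.

Call a measurable function $D=D(T)$ of finite mean *admissible* if
$$D\ge\tau_z\ \text{ almost surely},\qquad \mathbb E[D\,\mu(\bar C)]\ge1\ \text{ for every } C.\tag{1}$$
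Let $V$ be the infimum of $\mathbb E[D]$ over admissible $D$. The function $\tau_{2z}$ is admissible, so $\mathbb E[\tau_z]\le V\le\mathbb E[\tau_{2z}]$.

**Theorem 1 (Minimum mean waiting time).**

1. *Every scheme with $M+1\le\ell$ has mean waiting time at least $V-O\big(\sqrt{(M+1)/\ell}\big)$. The implied constant depends only on $n$, $z$ and the law of $T$.*
2. *For every $q$, every admissible $D$ and every $\epsilon>0$, there are $M$ and $m_0$ with the following property. For all $\ell$ and all multiples $m$ of $m_0$, some linear scheme with memory $M$ has mean waiting time at most $\mathbb E[D]+\epsilon$.*

The two constraints in (1) act differently. The first removes the $z$ workers that happen to be fastest in each iteration. The second removes $2z$ workers, but their identity is fixed before the speeds are drawn.

**Corollary 2 (Shifted exponential delays).** *Let the variables $T_i-c$ be independent and exponential with rate $\lambda$, and put*
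$$\rho=\mathbb E\left[\frac{\sum_{i\le z}1/T_{(i)}}{\sum_{i>z}1/T_{(i)}}\right].$$
*Then*
$$V=\mathbb E[\tau_z]+\frac cn\max\Big\{0,\ \frac{2z}{n-2z}-\rho\Big\}<\mathbb E[\tau_{2z}].\tag{2}$$
*There is a threshold $\gamma(n,z)\in(0,\infty)$ such that $V=\mathbb E[\tau_z]$ if and only if $\lambda c\le\gamma(n,z)$. For fixed $z$ and $n\to\infty$, the threshold tends to the unique solution $\gamma_\infty\approx0.61$ of*
$$\int_0^\infty\frac{\gamma}{\gamma+s}\,e^{-s}\,ds=\frac12 .$$

Thus, in a large system, hiding the iterates is free once the fastest workers are more than twice as fast as the average worker. The Amazon EC2 measurements in [1] have $\lambda c$ between $0.67$ and $0.98$, somewhat above $\gamma_\infty$.

Above the threshold, (2) is approached by doing the extra work in rare iterations where all workers are fast. The admissible choice $D=\frac{n}{(n-2z)(1+\rho)}\,\tau_z$ spreads that work over all iterations instead, at a higher mean.

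Theorem 1 rests on an exact result for deterministic loads. Fix a schedule $\beta_1,\dots,\beta_N\in\mathbb R_{\ge0}^n$ known in advance. Call it *achievable with memory $M$* if, for every $\epsilon>0$ and every $\ell$, there is a scheme for some $m$ with loads at most $\beta_{t,i}+\epsilon$ and memory at most $M+\epsilon$. The iterates still arrive one at a time.

**Theorem 3 (Exact region of schedules).** *A schedule is achievable with memory $M$ if and only if*
$$\beta_t(\bar Z)\ge1\qquad\text{for all }t\text{ and }Z,\tag{3}$$
$$M\,\mathbf 1_{\{s>1\}}+\sum_{r=s}^t\beta_r(\bar C)\ge t-s+1\qquad\text{for all }s\le t\text{ and }C.\tag{4}$$

The schemes behind Theorems 1 and 3 store $\binom{n-1}{z}$ matrices of the size of $A$ at each worker. We next impose the storage used in [1]. In an *$(n,k,z)$ system*, each share has at most $m\ell/(k-z)$ symbols, and any $k$ shares determine $A$. Define
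$$\hat\tau=\max_{z\le j<k}\frac{k-j}{k-z}\,\tau_j,\qquad V_k=\inf\Big\{\mathbb E[D]:\ D\ge\hat\tau,\ \ \mathbb E[D\sigma]\ge\frac n{n-k}\Big\}.\tag{5}$$

**Theorem 4 (Minimum storage).** *Let $z<k\le n-z$, and let the law of $T$ be invariant under permutations of the workers.*

1. *Every scheme for an $(n,k,z)$ system has mean waiting time at least $V_k-o(1)$, where the error tends to zero as $\ell/(M+1)\to\infty$.*
2. *Let $q\ge n$ and $\epsilon>0$. There are $M$ and $m_0$ such that, for all $\ell$ and all multiples $m$ of $m_0$, some scheme for an $(n,k,z)$ system has memory $M$ and mean waiting time at most*
$$\alpha V_k+\epsilon,\qquad \alpha=\frac{k}{k-z}\cdot\frac{n-k}{n-k-z+1}.$$
*Every sub-task of this scheme multiplies one stored sub-share by one vector.*

For $z=1$ the factor is $k/(k-1)$. As a numerical illustration, take $z=1$, $k/n=1/4$, $\lambda=c=1$ and $n$ large. The choice $D=\max\{\hat\tau,\ n/((n-k)\sigma)\}$ gives a mean waiting time of about $2.24/n$. With the same storage, Staircase codes need about $3.15/n$ for public iterates, and about $6.29/n$ with the two-group method of [1]. Unlike our scheme, they require no knowledge of the speeds.

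## IV. Coding Across Iterations

Divide $A$ into $L$ row blocks. A *packet* is a vector of $m/L$ symbols, so a product $A\mathbf x$ consists of $L$ packets.

**Lemma 5.** *Let $b_{t,i}$, for $t\le N$ and $i\le n$, and $B$ be nonnegative integers such that*
$$b_t(\bar Z)\ge L,\qquad B\,\mathbf 1_{\{s>1\}}+\sum_{r=s}^t\big(b_r(\bar C)-L\big)\ge0\tag{6}$$
*for all $Z$, $C$ and $s\le t$. For all $\ell$, and all $m$ divisible by a suitable integer independent of $\ell$, there is a linear scheme in which worker $i$ returns $b_{t,i}$ packets in iteration $t$ and the Master keeps $B$ packets. The shares do not depend on the schedule.*

*Proof.* We first choose the decoder, and then fit the answers to it.

*Decoding.* Let $Y_t$ list the packets received in iteration $t$. The Master computes
$$\begin{bmatrix}O_t\\ W_t\end{bmatrix}=\Phi_t\begin{bmatrix}Y_t\\ W_{t-1}\end{bmatrix},\qquad W_0=0,$$
where the output $O_t$ has $L$ packets and $W_t$ has $B$ packets. Let $\Psi$ be the resulting matrix from $(Y_1,\dots,Y_N)$ to $(O_1,\dots,O_N)$. It is block lower triangular, and each column belongs to one worker. We need two properties.

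- **(a)** For all $t$ and $Z$, the columns of the diagonal block $\Psi_{tt}$ that belong to $\bar Z$ have rank $L$.
- **(b)** For all $C$, the columns of $\Psi$ that belong to $\bar C$ have rank $NL$.

Treat the entries of the $\Phi_t$ as indeterminates. The block $\Psi_{tt}$ is a submatrix of $\Phi_t$ with at least $L$ columns in $\bar Z$. So each requirement in (a) has a corresponding minor that is a nonzero polynomial.

For (b), fix $C$ and consider the following choice of $0/1$ matrices. The Master ignores the packets from $C$. Among the stored and newly received packets, it outputs $L$ and keeps as many of the others as fit. The number of stored packets satisfies
$$\kappa_0=0,\qquad \kappa_t=\min\{B,\ \kappa_{t-1}+b_t(\bar C)-L\}.$$
We check inductively that $L$ packets are available at time $t$. Let $s$ be the largest index with $1<s\le t$ and $\kappa_{s-1}=B$, or let $s=1$ if there is none. No packet was dropped at times $s,\dots,t-1$. Hence, by (6),
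$$\kappa_{t-1}+b_t(\bar C)-L=B\,\mathbf 1_{\{s>1\}}+\sum_{r=s}^t\big(b_r(\bar C)-L\big)\ge0 .$$
For this choice, $\Psi$ selects $NL$ distinct packets from $\bar C$. The corresponding minor is therefore a nonzero polynomial.

The product of these finitely many minors is nonzero at some point over an extension field $\mathbb F_{q^e}$. Fix such a point, so that (a) and (b) hold together. When $Le$ divides $m$, we may regard packets as vectors over $\mathbb F_{q^e}$.

By (a), for each $Z$ we can select $L$ columns from $\bar Z$ in every iteration to form an invertible block lower triangular submatrix of $\Psi$. Its inverse, padded with zero rows, is a *block lower triangular* right inverse $P^Z$ of $\Psi$ whose rows for workers in $Z$ vanish. By (b), for each $C$ there is a right inverse $P^C$ whose rows for workers in $C$ vanish. The matrix $P^C$ need not be triangular.

*Encoding.* Choose matrices $A^Z$, one for each $Z$, uniformly subject to $\sum_ZA^Z=A$. Worker $i$ stores those with $i\notin Z$.

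The Master draws independent uniform vectors $\mathbf u_t^Z\in\mathbb F_q^\ell$. In the first iteration it sends worker $i$ all those with $i\notin Z$. In iteration $t$ it sends everyone
$$\mathbf y_t=\mathbf x_t-\sum_Z\mathbf u_t^Z .$$
For each pair $Z,Z'$, fix a set $C(Z,Z')\supseteq Z\cup Z'$ of size $2z$. The list of all answers is
$$Y=\sum_ZP^Z\big(A^Z\mathbf y_t\big)_{t\le N}+\sum_{Z,Z'}P^{C(Z,Z')}\big(A^Z\mathbf u_t^{Z'}\big)_{t\le N}.\tag{7}$$

Worker $i$ can compute its entries on time. In the first sum they involve only sets with $i\notin Z$, and by triangularity its entries in iteration $t$ involve only $\mathbf y_1,\dots,\mathbf y_t$. In the second sum they involve only pairs with $i\notin Z\cup Z'$, and no iterate appears.

Since all the matrices $P^Z$ and $P^C$ are right inverses of $\Psi$,
$$O_t=\sum_ZA^Z\mathbf y_t+\sum_{Z,Z'}A^Z\mathbf u_t^{Z'}=A\mathbf x_t .$$
A coalition $Z$ misses $A^Z$, which gives (P1). It also misses every $\mathbf u_t^Z$, so the distinct vectors it receives are jointly uniform whatever the iterates are. This gives (P2). ∎

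If a schedule satisfies (3) and (4), then $b_{t,i}=\lceil L\beta_{t,i}\rceil$ and $B=\lceil LM\rceil$ satisfy (6). Taking $L\ge1/\epsilon$ proves the sufficiency part of Theorem 3.

## V. Lower Bounds on the Master's Mean Waiting Time

### A. Bounds for a window of iterations

Fix a realization of the service times, so that the loads are constants. For a set $\theta$ of column indices, let $A_\theta$ be the corresponding columns of $A$. For a random variable $F$, put
$$h_w(F)=\frac1{w\binom\ell w}\sum_{|\theta|=w}H(A_\theta\mid F).$$
Han's inequality [18] states that the average entropy per element of a $w$-element subset of a family of random variables is nonincreasing in $w$. Applying it to each value of $F$ gives $h_1(F)\ge\dots\ge h_\ell(F)$.

Consider a window of iterations $s,\dots,t$ of length $w=t-s+1\le\ell$. We test the scheme on the following input. The earlier iterates are zero. The iterates in the window are the unit vectors indexed by a uniformly random $w$-set $\theta$, chosen independently of everything else.

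Put $U=(\Omega,\theta)$. Let $G_J$ be the answers of the workers in $J$ during the window, with total length $|G_J|=m\sum_{r=s}^t\beta_r(J)$. By correctness, $A_\theta$ is a function of $(W_{s-1},G_{[n]},U)$.

**Lemma 6.** *For every $J\subseteq[n]$ and every $t$,*
$$\beta_t(\bar J)\ge\frac{H(A\mid S_J)}{m\ell}-\frac M\ell.\tag{8}$$
*If $I$ is a set of at most $z$ workers and $w\le v\le\ell$, then*
$$I(A_\theta;G_I\mid S_J,U)\le w\big(h_w(S_J)-h_v(S_J)\big)+\frac wv|G_I|.\tag{9}$$

*Proof.* For (8), take $s=t$. The answers $G_J$ are determined by $(S_J,U)$. The index set $\theta$ is independent of $(A,S_J,W_{t-1},\Omega)$. Therefore
$$m\beta_t(\bar J)\ge H(A_\theta\mid S_J,W_{t-1},U)=h_1(S_J,W_{t-1},\Omega)\ge h_\ell(S_J,W_{t-1},\Omega)\ge\frac{H(A\mid S_J)-Mm}{\ell}.$$

For (9), let $Q$ be all queries to $I$ up to iteration $t$. By (P2), $Q$ is independent of $\theta$. Both are functions of $U$, which is independent of $(A,S_{[n]})$. Hence $\theta$, $Q$ and $(A,S_{[n]})$ are mutually independent. Since $G_I$ is a function of $(S_I,Q)$,
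$$\begin{aligned}H(A_\theta\mid G_I,S_J,U)&=H(A_\theta\mid G_I,S_J,Q,\theta)=w\,h_w(G_I,S_J,Q)\\&\ge w\,h_v(G_I,S_J,Q)\ge w\,h_v(S_J)-\frac wv|G_I|.\end{aligned}$$
Subtract this from $H(A_\theta\mid S_J,U)=w\,h_w(S_J)$. ∎

By (P1) and (8),
$$\beta_t(\bar Z)\ge1-M/\ell.\tag{10}$$

Now split $C$ into disjoint sets $Z$ and $Z'$. By (P1), $h_w(S_Z)=m$ for every $w$. The answers $G_Z$ are determined by $(S_Z,U)$, so
$$wm=H(A_\theta\mid S_Z,U)\le I(A_\theta;G_{Z'}\mid S_Z,U)+H(W_{s-1})+|G_{\bar C}|.$$
Applying (9) with $v=\ell$ gives
$$w\le M\,\mathbf 1_{\{s>1\}}+\sum_{r=s}^t\beta_r(\bar C)+\frac w\ell\sum_{r=s}^t\beta_r(Z').\tag{11}$$

For an achievable schedule, apply (10) and (11) with loads at most $\beta_{t,i}+\epsilon$ and memory $M+\epsilon$. Letting $\ell\to\infty$ and then $\epsilon\to0$ gives (3) and (4). This completes the proof of Theorem 3.

### B. Proof of the lower bound in Theorem 1

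Let $w=\lceil\sqrt{(M+1)\ell}\,\rceil$, which is at most $\ell$. For a multiple $N$ of $w$, define
$$\bar D(T)=\frac1N\sum_{t=1}^N\mathbb E\big[D_t\mid (T_{t,1},\dots,T_{t,n})=T\big].\tag{12}$$
Then $\mathbb E[\bar D]$ is the average waiting time over the first $N$ iterations. We may assume $\mathbb E[\bar D]\le V$.

Each load is at most $D_t$ times the worker's speed. So (10) gives $\bar D\ge(1-M/\ell)\tau_z$. Next, sum (11) over the $N/w$ consecutive windows, take expectations and divide by $N$. Since $\mu(Z')\le z/c$,
$$\mathbb E[\bar D\,\mu(\bar C)]\ge1-\delta,\qquad \delta=\frac Mw+\frac{wzV}{\ell c}=O\Big(\sqrt{\frac{M+1}{\ell}}\Big).$$
We also have $\delta\ge M/\ell$. If $\delta<1$, then $\bar D/(1-\delta)$ is admissible, and $\mathbb E[\bar D]\ge(1-\delta)V$. If $\delta\ge1$, this inequality is trivial. ∎

### C. The two benchmarks

Inequality (10) does not use (P2). So even with public iterates, the mean waiting time is at least $(1-M/\ell)\,\mathbb E[\tau_z]$. With hidden iterates and $M=0$, inequality (11) for $w=1$ gives
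$$D_t\ge\Big(\frac1{\tau_{2z}}+\frac z{c\ell}\Big)^{-1},$$
and the right side increases to $\tau_{2z}$ as $\ell\to\infty$.

For the matching schemes, use $b_i=\min\{L,\lceil L\tau_j\mu_i\rceil\}$ packets, which take time at most $\tau_j+T_{(n)}/L$. For $j=2z$, apply Lemma 5 with $N=1$ and $B=0$. For $j=z$ and public iterates, set all masks to zero, so that only property (a) is needed.

## VI. Attaining the Bound under Random Delays

Lemma 5 needs the future loads, because the matrices $P^C$ depend on them. To remove this need, we keep many independent copies of one fixed code in progress. Each iteration is handed to a copy whose next load fits the current speeds.

*Proof of the second part of Theorem 1.* It is enough to reach mean waiting time $(1+\epsilon)\mathbb E[D]+2\epsilon$.

*Finitely many loads.* Choose an integer $L\ge\mathbb E[T_{(n)}]/\epsilon$. By (1) and monotone convergence, there is an integer $\Lambda\ge1$ for which
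$$b_i(T)=\min\big\{\Lambda L,\ \lceil L(1+\epsilon)D\mu_i\rceil\big\}$$
satisfies $\mathbb E[b(\bar C)]>L$ for every $C$. Also $b(\bar Z)\ge L$ almost surely, since $D\ge\tau_z$. Receiving these packets takes time at most $(1+\epsilon)D+T_{(n)}/L$.

Let $\mathcal B$ be the finite set of values of $b(T)$ that have positive probability, and let $\pi_b$ be these probabilities. Put
$$\bar T=\max_{b\in\mathcal B}\mathbb E\big[T_{(n)}\mid b(T)=b\big]<\infty .$$

*A fixed code.* Let $w$ be a large integer and $w_b=\lfloor w\pi_b\rfloor$. For large $w$,
$$\sum_{b\in\mathcal B}w_b\big(b(\bar C)-L\big)\ge0\qquad\text{for every }C.$$
Form a list containing each $b$ exactly $w_b$ times. Define a schedule that begins with a step 0, in which every worker returns $wL$ packets, and continues with $w$ repetitions of the list. These later steps are numbered $1,\dots,N$, where $N\le w^2$.

This schedule satisfies (6) with $B=(N+1)L$. Only windows that begin at step 0 need checking. Outside any $C$, step 0 has a surplus of at least $(w-1)L$ packets. A complete list has nonnegative surplus, and an incomplete list has deficit at most $(w-1)L$.

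Lemma 5 gives a code for this schedule. It also gives a one-step *reserve code* with no memory and $L$ packets per worker. Both codes use the same shares.

*Running the copies.* Group the iterations into rounds of length $w^2$. At the start of a round, one copy of the code is waiting at each step $1,\dots,N$. Every copy has its own masks and memory.

Suppose that the service times of the current iteration give the value $b$. If some copy is waiting at a step with load $b$ and has not yet advanced in this round, execute that step on the current iterate. Otherwise, use the reserve code with fresh masks.

After the round, advance each remaining copy on the iterate $\mathbf 0$. Discard the finished copy, start a new one, and execute its step 0 on the iterate $\mathbf 0$. This restores the initial arrangement. These extra steps are added to the first iteration of the next round. They can be merged with it because queries never depend on answers. In the same way, the first arrangement is created in the first iteration, at finite mean cost.

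Every iterate is decoded in its own iteration. The assignment to copies depends only on the service times, and all masks are independent, so privacy holds. The memory is at most $(N+1)B/L$, which is independent of $m$ and $\ell$.

*Waiting time.* In one round, the number $N_b$ of iterations with value $b$ is binomial with parameters $w^2$ and $\pi_b$. There are $ww_b$ copies waiting for $b$. Hence the expected number of reserve uses and leftover steps is
$$\sum_{b\in\mathcal B}\mathbb E|N_b-ww_b|\le2|\mathcal B|\,w .$$
Each of these has load at most $\Lambda$ per worker, and step 0 has load $w$.

Whether the reserve code is used depends only on the past and on the current value $b$. The extra steps depend only on the past. So each unit of this additional load costs at most $\bar T$ in expectation. The additional mean time per round is at most $(2|\mathcal B|\Lambda+1)w\bar T$. The mean waiting time is therefore at most
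$$(1+\epsilon)\mathbb E[D]+\epsilon+\frac{(2|\mathcal B|\Lambda+1)\bar T}{w}.$$
Taking $w$ large completes the proof. ∎

**Remark (Arithmetic at the workers).** The theorem charges only for download, but the arithmetic can also be kept small. At step $t$ of a copy, the current iterate enters (7) only through $\big(\sum_ZP^Z_{tt}A^Z\big)\mathbf y_t$. If a worker stores its rows of these matrices, this term costs one $(m/L)\times\ell$ matrix-vector product per packet, as in [1].

The other products needed in a round involve $O(w^2)$ new vectors, all known before the round starts. For $m,\ell\ge w^2$, Strassen's algorithm [19] computes them in $O(m\ell w^{1.62})$ operations. This is $o(m\ell)$ per iteration as $w$ grows. The cost of combining the resulting packets does not depend on $\ell$.

## VII. Systems with Minimum Storage

We prove Theorem 4. Put $K=k-z$.

### A. Proof of the lower bound

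*Each iteration.* For $z\le|J|=j<k$, condition (P1) and the share size give $H(A\mid S_J)\ge m\ell(k-j)/K$. By (8),
$$D_t\ge(1-KM/\ell)\,\hat\tau,\tag{13}$$
where $\hat\tau$ is evaluated at the service times of iteration $t$.

*Independence of the shares.* Let $|J|=k$ and $j\in J$, and choose $Z\subseteq J\setminus\{j\}$. Then
$$m\ell=I(A;S_{J\setminus Z}\mid S_Z)\le(K-1)\frac{m\ell}K+H(S_j\mid S_{J\setminus\{j\}}).$$
Since $H(S_j)\le m\ell/K$, the share $S_j$ is independent of $S_{J\setminus\{j\}}$.

In the window experiment of Section V, the chain rule now gives
$$I(A_\theta;G_J\mid U)\le\sum_{j\in J}I(A_\theta,S_{J\setminus\{j\}};G_j\mid U)=\sum_{j\in J}I(A_\theta;G_j\mid S_{J\setminus\{j\}},U).\tag{14}$$

*Choice of the window length.* The columns of $A$ may be dependent given $k-1$ shares, so the first term in (9) need not vanish. We choose a scale at which it is small.

Let $\Gamma$ be the largest integer with $\Gamma^{\Gamma+1}\lceil M+1\rceil\le\ell$. It tends to infinity with $\ell/(M+1)$. The function
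$$f(w)=\sum_{|J'|=k-1}h_w(S_{J'})$$
is nonincreasing and lies between $0$ and $2^nm$. So for some $w=\Gamma^a\lceil M+1\rceil$ with $1\le a\le\Gamma$, we have $f(w)-f(\Gamma w)\le2^nm/\Gamma$. This $w$ does not depend on the service times.

*Each window.* By correctness, $wm\le I(A_\theta;G_J\mid U)+Mm+|G_{\bar J}|$. Apply (14), and then (9) with $v=\Gamma w$. Since $M\le w/\Gamma$,
$$w\Big(1-\frac{2^n+1}\Gamma\Big)\le\sum_{r=s}^t\Big(\beta_r(\bar J)+\frac1\Gamma\beta_r(J)\Big).$$
Average over all $k$-sets $J$ and over consecutive windows. With $\bar D$ as in (12),
$$1-\frac{2^n+1}\Gamma\le\Big(\frac{n-k}n+\frac1\Gamma\Big)\mathbb E[\bar D\sigma].$$
Together with (13), this shows that $(1+o(1))\bar D$ satisfies the constraints in (5). Hence $\mathbb E[\bar D]\ge V_k-o(1)$. ∎

### B. Proof of the upper bound

*Encoding.* Divide $A$ into $L=K\nu$ row blocks $A_{r,j}$, arranged in stripes $r=1,\dots,\nu$ of $K$ blocks each. With independent uniform keys $R_{r,j}$, let
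$$f_r(y)=\sum_{j=0}^{z-1}R_{r,j}\,y^j+\sum_{j=0}^{K-1}A_{r,j}\,y^{z+j}.$$
Fix distinct $a_1,\dots,a_n\in\mathbb F_q$. Worker $i$ stores $f_1(a_i),\dots,f_\nu(a_i)$. This is classical secret sharing, and it forms an $(n,k,z)$ system.

*Tickets.* A *ticket* for stripe $r$ is a uniformly random polynomial $\mathbf u(y)$ of degree less than $z$, with coefficients in $\mathbb F_q^\ell$. Put $p=k+z-1$, which is less than $n$.

To prepare a ticket, the Master asks $p$ workers for $f_r(a_i)\mathbf u(a_i)$. These answers determine the polynomial $f_r\mathbf u$, whose degree is less than $p$. Each of the other $n-p$ workers may then use the ticket once, in any iteration. It receives $\mathbf x_t+\mathbf u(a_i)$ and multiplies it by $f_r(a_i)$. The Master subtracts the known value $f_r(a_i)\mathbf u(a_i)$ and obtains $f_r(a_i)\mathbf x_t$.

From $k$ such values for every stripe, the Master decodes $A\mathbf x_t$. No worker sees a ticket twice, and any $z$ values of a ticket are independent and uniform. So (P2) holds whenever the assignment of tickets depends only on the service times and the iteration number.

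*Work on the current iterate.* Let $D$ have finite mean and satisfy the constraints in (5). By averaging over permutations and changing $D$ on a null set, we may assume that $D$ is symmetric and that $D\ge\hat\tau$ everywhere. Give worker $i$ a budget of $b_i=\lceil L\alpha D\mu_i\rceil$ packets. These take time at most $\alpha D+T_{(n)}/L$. We claim that
$$\sum_i\min\{b_i,\nu\}\ge k\nu.\tag{15}$$

Let $J=\{i:b_i\ge\nu\}$ and $j=|J|$. We may assume $j<k$, and we need $b(\bar J)\ge(k-j)\nu$. We have $b(\bar J)\ge K\nu\alpha D/\tau_j$.

- If $j\ge z$, use $\alpha D\ge\hat\tau\ge(k-j)\tau_j/K$.
- If $j<z$, use $\alpha D\ge k\hat\tau/K\ge k\tau_z/K\ge k\tau_j/K$.

This proves (15).

Choose integers $0\le o_i\le\min\{b_i,\nu\}$ with sum $k\nu$. Write a list in which worker $i$ appears $o_i$ times consecutively, and deal its entries cyclically to the stripes. Each stripe receives $k$ distinct workers.

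Fix one such assignment rule. In successive iterations, apply it under each of the $n\nu$ cyclic relabelings of the workers and the stripes in turn. By permutation invariance, each pair of a worker and a stripe is then used $k/n$ times per iteration, in expectation over a cycle.

*Spare work.* Since $K\alpha/(n-k)=k/(n-p)$,
$$\mathbb E[b_i]\ge\frac{K\nu\alpha\,\mathbb E[D\sigma]}n\ge\frac{k\nu}{n-p}.$$
The mean spare budget of each worker per iteration is therefore at least
$$\frac{k\nu}{n-p}-\frac{k\nu}n=\frac{k\nu p}{n(n-p)}.\tag{16}$$

A *book* consists of $n$ tickets for every stripe, prepared by the $n$ cyclic intervals of $p$ workers. It costs each worker $p\nu$ packets. It provides $n-p$ uses to every pair of a worker and a stripe.

Group the iterations into rounds of length $w$, a multiple of $n\nu(n-p)$. During a round, the workers spend their spare budget on preparing $wk/(n(n-p))$ books for the next round. By (16), the expected spare budget covers this cost. The books provide $wk/n$ uses per pair, which equals the expected demand. The books for the first round are prepared in the first iteration.

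*Shortfalls.* Unfinished preparation is completed in the first iteration of the next round. If some pair has no use left at the start of an iteration, one extra book is prepared in that iteration. This suffices, since a pair is used at most once per iteration. The number of extra books in a round is at most one plus the largest excess of a pair's demand over $wk/n$.

The cycles of $n\nu$ iterations are independent and identically distributed, with integrable budgets and demands. By the $L^1$ law of large numbers, both kinds of extra load have expectation $o(w)$ per round. They are determined before the service times of the iteration that carries them, so their mean time is also $o(w)$.

Each book is discarded at the end of the round that it serves. The memory is thus bounded independently of $m$ and $\ell$. As $w\to\infty$, the mean waiting time is at most
$$\alpha\,\mathbb E[D]+\frac{\mathbb E[T_{(n)}]}{K\nu}+o(1).$$
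Choose $D$ near the infimum in (5), then $\nu$ large, and then $w$ large. ∎

## VIII. Conclusion and Open Problems

We determined the minimum mean download latency of secure coded computing with hidden iterates, for unrestricted worker storage and speeds observed at the start of each iteration. The privacy of the data has to be paid for in every iteration. The privacy of the iterates can be paid for at any earlier time, with answers that the Master needs anyway.

Three questions remain open.

1. Our exactly optimal codes use $\binom{n-1}{z}$ matrices per worker. We do not know whether polynomial storage suffices, and Theorem 4 leaves a factor $\alpha$ at minimum storage.
2. Theorem 3 gives the exact effect of memory only when the schedule is known. The optimal tradeoff between memory and latency under random delays is unknown.
3. Our schemes rely on speeds being constant within an iteration. It would be useful to know whether the same latency is possible when they change unpredictably.

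## Appendix: Proof of Corollary 2

*The formula.* Averaging the second constraint in (1) over $C$ gives $\mathbb E[D\sigma]\ge n/(n-2z)$. For symmetric $D$, this is equivalent to the original constraints. By the definition of $\rho$, we have $\mathbb E[\tau_z\sigma]=1+\rho$. Put
$$\delta=\max\Big\{0,\ \frac{2z}{n-2z}-\rho\Big\}.$$
Every admissible $D$ satisfies $\mathbb E[(D-\tau_z)\sigma]\ge\delta$. Since $D\ge\tau_z$ and $\sigma\le n/c$, it follows that $\mathbb E[D]\ge\mathbb E[\tau_z]+c\delta/n$.

Conversely, fix $\eta>0$ and take $D=\tau_z+a\,\mathbf 1_{\{T_{(n)}\le c+\eta\}}$, with $a\ge0$ chosen so that $\mathbb E[(D-\tau_z)\sigma]=\delta$. This function is symmetric and admissible, and $\mathbb E[D]\le\mathbb E[\tau_z]+(c+\eta)\delta/n$. Letting $\eta\to0$ proves the equality in (2).

For the strict inequality, note that $\tau_{2z}>\tau_z$. Also $\tau_{2z}\,\mu(\bar C)\ge1$, with strict inequality on an event of positive probability. Hence $(1-\eta)\tau_{2z}+\eta\tau_z$ is admissible for small $\eta>0$, and $V<\mathbb E[\tau_{2z}]$.

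*The threshold.* Put $\gamma=\lambda c$ and $X_i=\lambda(T_i-c)$, so that the $X_i$ are standard exponential variables. Then
$$\rho=\sum_{i\le z}\mathbb E\left[\Big(\sum_{j>z}\frac{\gamma+X_{(i)}}{\gamma+X_{(j)}}\Big)^{-1}\right].$$
Almost surely, each inner ratio increases strictly to 1 as $\gamma$ grows. Each integrand is at most $(\gamma+X_{(n)})/\gamma$. So $\rho$ is finite, continuous and strictly decreasing on $(0,\infty)$. Its limit at infinity is $z/(n-z)$, which is less than $2z/(n-2z)$.

As $\gamma\to0$, monotone convergence shows that the limit of $\rho$ is at least $\mathbb E[X_{(2)}/X_{(1)}]/n$. This is infinite, because $X_{(2)}-X_{(1)}$ is independent of the exponential variable $X_{(1)}$. Hence $\rho=2z/(n-2z)$ has a unique solution $\gamma(n,z)$, and $\delta=0$ exactly when $\gamma\le\gamma(n,z)$.

*The limit.* Fix $z$ and $\gamma$, and let $\phi(\gamma)=\mathbb E[\gamma/(\gamma+X_1)]$. We have
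$$n\rho=\mathbb E\left[\frac{\sum_{i\le z}\gamma/(\gamma+X_{(i)})}{\frac1n\sum_{j>z}\gamma/(\gamma+X_{(j)})}\right].$$
As $n\to\infty$, the ratio converges almost surely to $z/\phi(\gamma)$. By the inequality between harmonic and arithmetic means, it is at most
$$\frac{zn}{\gamma(n-z)^2}\sum_{j=1}^n(\gamma+X_j),$$
which is bounded in $L^2$. Therefore $n\rho\to z/\phi(\gamma)$.

On the other hand, $2zn/(n-2z)\to2z$. So for large $n$ we have $\gamma<\gamma(n,z)$ if $\phi(\gamma)<1/2$, and $\gamma>\gamma(n,z)$ if $\phi(\gamma)>1/2$. The function $\phi$ increases continuously and strictly from 0 to 1. Hence $\gamma(n,z)\to\phi^{-1}(1/2)=\gamma_\infty$. ∎
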